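# Optimal Oracle Inequalities for Tree-Structured Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines the optimal complexity term in the oracle inequality for mutual information estimation with tree-structured partitions (TSP). Silva and Narayanan charge a pruned tree with $k$ leaves an amount of order $b_n^{-1}\sqrt{kd\log n/n}$, where the minimum cell mass $b_n$ must decay more slowly than $n^{-1/3}$. It is shown here that the correct order is $\min\{k,\sqrt N\}/n$, where $N$ is the size of the full tree, apart from a sampling fluctuation that does not depend on the tree. The upper bound uses a tree grown on a separate sample. It holds for every distribution with finite mutual information, allows cells of mass $(\log n)/n$, and has constants free of the dimension. A matching lower bound holds for every estimator. For a tree grown and pruned on the same sample, a new concentration inequality gives a penalty of order $kd\log^3 n/n$, with leading constant arbitrarily close to one.

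**Index Terms**

Mutual information, tree-structured partitions, complexity regularization, oracle inequalities, bias correction, minimax lower bounds.

## I. Introduction

Consider random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ with joint law $P$ on $\mathbb R^d$, $d=p+q$, and put $Q=P_X\times P_Y$. Their mutual information (MI), assumed finite throughout, is

$$I=D(P\|Q)=\int \imath\,dP,\qquad \imath=\log r,\qquad r=\frac{dP}{dQ}.$$

The task is to estimate $I$ from i.i.d. observations $Z_i=(X_i,Y_i)$, $1\le i\le n$. An observer who knew $r$ could use

$$\bar\imath_n=\frac1n\sum_{i=1}^n\imath(Z_i),$$

which is unbiased and has variance $V/n$, where $V=\mathrm{Var}_P(\imath)\in[0,\infty]$.

Histogram methods replace $r$ by a ratio of empirical cell probabilities. Darbellay and Vajda [1] proposed choosing the cells by an adaptive tree. Consistency of data-dependent partitions was studied by Wang *et al.* [2] for the divergence and by Silva and Narayanan [3] for the MI. In [4], the latter authors grew a tree $T^{full}$ by median splits, pruned it by complexity regularization, and proved an oracle inequality for the result. Gonzalez *et al.* [5] applied that scheme to independence testing, with the same penalty, and introduced the difference from $\bar\imath_n$ as a notion of regret. We know of no sharper oracle inequality for this problem.

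### A. The Oracle Inequality and Its Optimal Form

Let $a(T)$ be the information lost by quantizing with a pruned tree $T$, and let $|T|$ be its number of leaves. Suppose that every cell has empirical mass at least $b_n\approx n^{-l}$, with $0<l<1/3$. Theorem 2 of [4] states that, for large $n$ and with high probability, the penalized empirical MI lies below $I$ by at most

$$\min_{T\ll T^{full}}\{a(T)+2\phi_n(|T|)\},\qquad \phi_n(k)\asymp\frac1{b_n}\sqrt{\frac{kd\log n+\log(1/\delta_n)}{n}}, \tag{1}$$

where $\delta_n\to0$ and $1/\delta_n=O(e^{n^{1/3}})$. Since $k\le 1/b_n$, the complexity term is never of smaller order than $k^{3/2}/\sqrt n$.

We show that the fluctuation of order $n^{-1/2}$ is common to all trees and need not be penalized. At a fixed confidence level, with $N=|T^{full}|$, the results are as follows.

| Result | Data used to grow the tree | Complexity term |
|---|---|---|
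| [4, Th. 2] | same sample | $b_n^{-1}\sqrt{kd\log n/n}$ |
| Theorem 2 | same sample | $kd\log^3n/n$ |
| Theorem 3 | separate sample | $\min\{k,\sqrt N\}/n$ |
| Theorem 4 (lower bound) | either | $\min\{k,\sqrt N\}/n$ |

The last three rows also carry the term $\sqrt{V/n}$, which does not depend on $k$.

The closest results of this form concern quadratic functionals of a Gaussian mean. Laurent and Massart [6] estimate such a functional by a penalized maximum and analyze the error after subtracting its linear part. Collier *et al.* [7] show that for sparse vectors in $\mathbb R^N$ the rate changes form at sparsity $\sqrt N$. Both ideas guide this work. The difficulty specific to MI is that $Q$ is unknown. The projections of the cells of a tree overlap, so one observation can affect the estimate of $Q$ on many cells. We control this effect by $a(T)$ itself, without any bound on $r$.

Sections II and III give the notation and the estimators. Section IV proves the concentration inequality, Section V the oracle inequalities, and Section VI the lower bound. Section VII treats smooth densities and Section VIII concludes. Four lemmas are proved in the appendices.

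## II. Tree-Structured Partitions and Their Approximation Error

Logarithms are natural, $0/0=0$, and $n\ge3$. We write $\mu g=\int g\,d\mu$. The constants $C,C_0,C_1,\dots$ are universal, and $C$ may change from line to line. Let $P_n$ be the empirical measure, $Q_n$ the product of its $X$- and $Y$-marginals, and $n_B=nP_n(B)$.

A *product partition* $\pi$ is a finite measurable partition with cells $A=A_1\times A_2$, where $A_1\subset\mathbb R^p$ and $A_2\subset\mathbb R^q$. A *box* is a product of $d$ intervals. Put $A^0=A$, $A^1=A_1\times\mathbb R^q$, $A^2=\mathbb R^p\times A_2$, and

$$I(\pi)=\sum_{A\in\pi}P(A)\log\frac{P(A)}{Q(A)},\qquad \hat I_n(\pi)=\sum_{A\in\pi}P_n(A)\log\frac{P_n(A)}{Q_n(A)}.$$

By the log-sum inequality, both quantities increase under refinement.

A *TSP* is a finite binary tree of product cells with root $\mathbb R^d$, in which the two children of a node partition its cell. We identify a tree with the partition formed by its leaves. As in [8], $T\ll T'$ means that $T$ is a pruned version of $T'$. A tree has at most $4^{k-1}$ pruned versions with $k$ leaves, by the usual bound on Catalan numbers. The union $T\vee S$ of two pruned versions refines both and satisfies $|T\vee S|\le|T|+|S|$.

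Let $r_\pi=P(A)/Q(A)$ on $A\in\pi$. The approximation error is

$$a(\pi)=I-I(\pi)=D(P\|r_\pi Q).$$

The marginals of $r_\pi Q$ have the following densities with respect to $P_X$ and $P_Y$, viewed as functions on $\mathbb R^d$:

$$m_j=\sum_{A\in\pi}\theta_{A,j}\mathbf 1_{A^j},\qquad \theta_{A,j}=\frac{P(A)}{P(A^j)},\qquad j=1,2.$$

For a grid, $m_j=1$ almost everywhere. In general we only have $0\le m_j\le|\pi|$, but a large deviation from one forces a large approximation error.

**LEMMA 1:** Let $\rho(y)=\min\{y^2,|y|\}$. For every product partition,

$$P\rho(\imath-\log r_\pi)\le3a(\pi),\qquad P\rho(m_j-1)\le4a(\pi),\quad j=1,2.$$

(See Appendix I.)

## III. The Complexity-Penalized Estimation Schemes

Fix $\delta\in(0,1)$ and put $\ell=d\log n+\log(1/\delta)$.

### A. Growing by Median Splits

The *median tree* of [4] takes the coordinates in cyclic order. A cell holding $\nu\ge2k_n$ sample points is cut at their $\lceil\nu/2\rceil$-th order statistic in the current coordinate. Other cells are leaves. Here $k_n=nb_n\le n$ is an integer.

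Whenever this tree is used, we assume that the coordinates have no atoms, so that ties do not occur. A node of depth $t$ then holds $\lfloor n2^{-t}\rfloor$ or $\lceil n2^{-t}\rceil$ points. Every leaf holds between $k_n$ and $2k_n-1$ points, and $N\le n/k_n$ is deterministic. Our upper bounds also apply to other growing rules.

### B. Pruning on the Same Sample

For $\epsilon\in(0,1]$ and the constant $C_2$ of Theorem 1 below, let

$$\psi_n(k)=\frac{C_2\,k\,\ell\log^2n}{\epsilon^3n}.$$

We keep the criterion of [4] and change only the penalty:

$$\tilde I_n=\max_{T\ll T^{full}}\{\hat I_n(T)-2\psi_n(|T|)\}. \tag{2}$$

Let $\hat T$ be a maximizer.

### C. Pruning and Bias Correction on a Separate Sample

If $T^{full}$ is grown independently of $Z_1,\dots,Z_n$, a smaller penalty suffices:

$$I_n^{pr}=\max_{T\ll T^{full}}\Big\{\hat I_n(T)-\frac{15|T|}{n}\Big\}. \tag{3}$$

When the best tree is large, it is better to remove the bias of the full tree than to prune it. Let $H_\nu=\sum_{i=1}^\nu1/i$, with $H_0=0$. Summing over the nonempty leaves of $T^{full}$, define

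$$I_n^{bc}=\sum_{A}P_n(A)\big[H_{n_A-1}-H_{n_{A^1}-1}-H_{n_{A^2}-1}+H_{n-1}\big].$$

This is the digamma combination of Kraskov *et al.* [9], applied to the cells of a tree. Corrections of this kind are also known for finite alphabets [10].

The final estimator combines the two in the spirit of Lepski's method. With the constant $C_3$ of Lemma 4 below,

$$I_n^*=\text{the point of }[I_n^{bc}-w,\ I_n^{bc}+w]\text{ nearest to }I_n^{pr},\qquad w=\frac{2C_3\sqrt N}{\delta n}. \tag{4}$$

All the counts can be computed in $O(dnN)$ operations. Criteria (2) and (3) are additive over the leaves, so each is maximized by one bottom-up pass [8].

## IV. Concentration for Data-Dependent Partitions

Let $f$ be $\imath$ clipped to $[-\log n,\log n]$, and let $\xi_n=(P_n-P)f$. This variable does not depend on any partition.

**THEOREM 1:** There are universal constants $C_1,C_2$ such that the following holds with probability at least $1-\delta$. For every $\epsilon\in(0,1]$ and every partition $\pi$ of $\mathbb R^d$ into boxes that each hold at least $C_1\ell$ sample points,

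$$\big|\hat I_n(\pi)-I(\pi)-\xi_n\big|\le\epsilon\,a(\pi)+\psi_n(|\pi|), \tag{5}$$

and also

$$\big|\hat I_n(\pi)-I(\pi)\big|\le C\log n\,\sqrt{|\pi|\ell/n}. \tag{6}$$

Inequality (6) replaces the factor $1/b_n$ in [4, Cor. 2] by $\log n$ at any fixed confidence level. The linear penalty comes from (5).

### A. Proof of Theorem 1

We use the relative Vapnik–Chervonenkis inequalities [11, Th. 5.1]. If a class of sets has shatter coefficient $\mathsf S$ on $2n$ points, then with probability at least $1-\delta$ all its members satisfy

$$|P_n(G)-P(G)|\le2\sqrt{\max\{P_n(G),P(G)\}\,\log(8\mathsf S/\delta)/n}.$$

Let $\mathcal C_j$ consist of two kinds of sets: the sets $\{\sum_{i=1}^jc_i\mathbf 1_{B_i}>t\}$, with boxes $B_i$ and real $c_i,t$; and the sets $B\cap f^{-1}(E)$, with a box $B$ and an interval $E$.

**LEMMA 2:** On an event $\mathcal E$ of probability at least $1-\delta$,

$$\big|\sqrt{P_n(G)}-\sqrt{P(G)}\big|\le C_0\sqrt{j\ell/n}\qquad\text{for all }j\ge1,\ G\in\mathcal C_j.$$

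*Proof:* Boxes cut at most $(2n+1)^{2d}$ subsets from $2n$ points, and halfspaces of $\mathbb R^j$ cut at most $(2n+1)^{j+1}$. Hence $\mathcal C_j$ has shatter coefficient at most $(2n+1)^{2dj+j+1}+(2n+1)^{2d+2}$. Apply the inequality above with $\delta2^{-j}$ in place of $\delta$, and sum over $j$. □

We work on $\mathcal E$, where two consequences are immediate. First,

$$|P_n(G)-P(G)|\le\eta P(G)+\frac{Cj\ell}{\eta n}\qquad(G\in\mathcal C_j,\ 0<\eta\le1). \tag{7}$$

Second, if $C_1\ge1$ is large enough, every box $B$ with $n_B\ge C_1\ell$ satisfies

$$\Big|\frac{P_n(B)}{P(B)}-1\Big|\le C\sqrt{\ell/n_B}\le\frac12. \tag{8}$$

*Step 1: Linearization.* Write $k=|\pi|$, $a=a(\pi)$ and $e_j=e_j(A)=P_n(A^j)/P(A^j)-1$ for $j=0,1,2$. By (8), $|e_j|\le1/2$, $P(A)e_j^2\le C\ell/n$ and $P(A)\ge1/n$. Since $P(A)^2\le Q(A)\le1$, we also have $|\log r_\pi|\le\log n$. Now

$$\hat I_n(\pi)-I(\pi)=\sum_AP(A)\Big[e_0\log\frac{P(A)}{Q(A)}+(1+e_0)\log\frac{1+e_0}{(1+e_1)(1+e_2)}\Big].$$

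The bracket is at most $C\log n\,\max_j|e_j|$ in absolute value, so the Cauchy–Schwarz inequality gives (6).

The second term in the bracket equals $e_0-e_1-e_2+O(\max_je_j^2)$. Moreover $\sum_AP(A)e_0=0$, and $\sum_AP(A)e_j=(P_n-P)m_j$ for $j=1,2$. Therefore

$$\hat I_n(\pi)-I(\pi)-\xi_n=-(P_n-P)\big[(f-\log r_\pi)+m_1+m_2\big]+O(k\ell/n). \tag{9}$$

*Step 2: The bounded parts.* Let $g$ be either $f-\log r_\pi$ or $\min\{m_j,4\}-1$. In both cases $|g|\le3\log n$. Each level set $\{\pm g>t\}$ is a disjoint union of $k$ members of $\mathcal C_1$ in the first case, and a member of $\mathcal C_k$ in the second.

Apply (7) to these sets with $\eta=\epsilon\min\{t,1\}$, and integrate over $1/n\le t\le3\log n$. The levels $t<1/n$ contribute at most $2/n$. Since $\int_0^{|y|}\min\{t,1\}\,dt\le\rho(y)$, we obtain

$$|(P_n-P)g|\le\epsilon P\rho(g)+\frac{Ck\ell\log n}{\epsilon n}\le4\epsilon a+\frac{Ck\ell\log n}{\epsilon n}. \tag{10}$$

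The last step uses Lemma 1, together with $|f-\log r_\pi|\le|\imath-\log r_\pi|$.

*Step 3: Large values of the marginal densities.* Fix $j\in\{1,2\}$ and write $m=m_j$. It remains to treat $(m-4)_+$, which vanishes unless $k>4$. We show by Maurey's sampling method that high level sets of $m$ can be described with few boxes.

Fix the sample and $t\in[2,k]$. Let $s=80\log n/(\epsilon^2t)$, take independent Poisson variables $\zeta_A$ with means $s\theta_{A,j}$, and put

$$G_t=\Big\{\sum_A\zeta_A\mathbf 1_{A^j}>(1+\epsilon/2)st\Big\}.$$

At a point $z$, the sum is Poisson with mean $s\,m(z)$. By the Chernoff bound, a point with $m(z)\le t$ is included, or a point with $m(z)>(1+\epsilon)t$ is excluded, with probability at most $e^{-\epsilon^2st/16}=n^{-5}$. Also $\mathbb E\sum_A\zeta_A\le sk$. Two applications of Markov's inequality give a realization for which $G_t\in\mathcal C_{\lfloor2sk\rfloor}$ and

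$$\{m>(1+\epsilon)t\}\subset G_t\subset\{m>t\}$$

outside a set of $(P+P_n)$-measure at most $n^{-2}$.

For $4\le t\le k$, apply (7) with $\eta=\epsilon$ to $G_t$ and $G_{t/(1+\epsilon)}$. With $\beta=Ck\ell\log n/(\epsilon^3n)$, this gives

$$(1-\epsilon)P\{m>(1+\epsilon)t\}-\frac\beta t\le P_n\{m>t\}\le(1+\epsilon)P\Big\{m>\frac t{1+\epsilon}\Big\}+\frac\beta t.$$

Integrate over $[4,k]$ and recall that $m\le k\le n$. Up to an error $\beta\log n$, the quantity $P_n(m-4)_+$ lies between

$$(1-\epsilon)P\Big(\frac m{1+\epsilon}-4\Big)_+\quad\text{and}\quad(1+\epsilon)P\big((1+\epsilon)m-4\big)_+.$$

Each of these differs from $P(m-4)_+$ by at most $3\epsilon P(m\mathbf 1_{m>2})\le6\epsilon P\rho(m-1)$. By Lemma 1,

$$|(P_n-P)(m-4)_+|\le24\epsilon a+\beta\log n. \tag{11}$$

Inserting (10) and (11) in (9) gives (5) with $60\epsilon a$ in place of $\epsilon a$. Replacing $\epsilon$ by $\epsilon/60$ completes the proof. □

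## V. Oracle Results

The first result concerns the setting of [4], in which one sample serves for growing, pruning and estimation. Put

$$\tau_n=\sqrt{\frac{2\min\{V,\log^2n\}\log(2/\delta)}n}+\frac{2\log n\,\log(2/\delta)}n.$$

**THEOREM 2:** Let $T^{full}$ be any TSP of boxes, grown from $Z_1,\dots,Z_n$ by any rule, whose leaves each hold at least $C_1\ell$ points. Let

$$R_n=\min_{T\ll T^{full}}\{(1+\epsilon)a(T)+3\psi_n(|T|)\}.$$

Then, with probability at least $1-2\delta$,

$$-\tau_n\le I-\tilde I_n\le R_n+\tau_n,\qquad|\hat I_n(\hat T)-I|\le R_n+\tau_n.$$

The theorem covers the median tree with $b_n$ as small as $C_1\ell/n$.

The conclusion (1) is also retained. In the regime of [4], take $\delta=\delta_n$ and fix $\epsilon$. Let $\Delta$ be the right side of (6) with $|\pi|$ replaced by $1/b_n$. Both $\Delta$ and $\psi_n(N)$ are $o(\phi_n(1))$. On $\mathcal E$, (6) therefore gives

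$$0\le I-(\tilde I_n-\Delta)\le a(T^{full})+o(\phi_n(1)),$$

which implies the bound (1) for $\tilde I_n-\Delta$.

The main result is stated for a fixed tree. It applies conditionally to a tree grown on an independent sample.

**THEOREM 3:** Let $P$ be any distribution with $I<\infty$, and let $T^{full}$ be any fixed TSP with $N$ leaves.

(i) The estimator (3) satisfies

$$\mathbb E|I_n^{pr}-\bar\imath_n|\le\min_{T\ll T^{full}}\Big\{3a(T)+\frac{60|T|}n\Big\}.$$

(ii) If every leaf satisfies $P(A)\ge(\log n)/n$, then with probability at least $1-\delta$,

$$|I_n^*-\bar\imath_n|\le\frac C\delta\min_{T\ll T^{full}}\Big\{a(T)+\frac{\min\{|T|,\sqrt N\}}n\Big\}. \tag{12}$$

Part (i) needs no minimum cell mass. By (8), a median tree grown on $n$ other observations with $k_n\ge C_1\ell$ meets the condition of (ii) with probability at least $1-\delta$. The standard median-of-blocks device makes the dependence on $\delta$ logarithmic.

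**COROLLARY 1:** Let $b\ge8\log(1/\delta)$ be an odd integer with $n'=\lfloor n/b\rfloor\ge3$, and suppose that every leaf has $P(A)\ge(\log n')/n'$. Compute (4), with confidence parameter $1/8$, on $b$ disjoint blocks of size $n'$. With probability at least $1-\delta$, the median $I_n^{med}$ of these values satisfies

$$|I_n^{med}-I|\le C\min_{T\ll T^{full}}\Big\{a(T)+\frac{b\min\{|T|,\sqrt N\}}n\Big\}+4\sqrt{\frac{bV}n}.$$

*Proof:* By (12), Chebyshev's inequality and $n'\ge n/(2b)$, each block satisfies this bound with probability at least $3/4$. By Hoeffding's inequality, a majority of the blocks fail with probability at most $e^{-b/8}$. □

### A. Proof of Theorem 2

Clipping does not increase the variance, so Bernstein's inequality gives $|\xi_n|\le\tau_n$ with probability at least $1-\delta$. On $\mathcal E$, Theorem 1 shows that every $T\ll T^{full}$ satisfies

$$I+\xi_n-(1+\epsilon)a(T)-\psi_n(|T|)\le\hat I_n(T)\le I+\xi_n+\psi_n(|T|).$$

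It follows that

$$I+\xi_n-R_n\le\tilde I_n\le I+\xi_n-\psi_n(|\hat T|).$$

This proves the first assertion and shows that $\psi_n(|\hat T|)\le R_n$. Hence $\tilde I_n\le\hat I_n(\hat T)\le I+\xi_n+R_n$, which proves the second. □

### B. Proof of Theorem 3

To avoid logarithmic losses, we estimate one marginal at a time. Define

$$J_0(\pi)=\sum_AP_n(A)\log\frac{P_n(A)}{P(A^1)P(A^2)}.$$

For $j=1,2$, let $J_j(\pi)$ be the same sum with $P(A^j)$ replaced by $P_n(A^j)$. Almost surely,

$$\hat I_n(\pi)=J_1(\pi)+J_2(\pi)-J_0(\pi). \tag{13}$$

The proof rests on two lemmas.

**LEMMA 3:** For every fixed product partition $\pi$ and $j=1,2$,

$$\mathbb E\exp\{n(J_j(\pi)-\bar\imath_n)/3\}\le3^{2|\pi|/3}.$$

(See Appendix II.)

**LEMMA 4:** If every leaf of $T^{full}$ satisfies $P(A)\ge(\log n)/n$, then

$$\mathbb E|I_n^{bc}-\bar\imath_n|\le C_3\big(a(T^{full})+\sqrt N/n\big).$$

(See Appendix III.)

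*Proof of (i):* Let

$$\Xi=\max_{T\ll T^{full}}\{n(J_1(T)+J_2(T)-2\bar\imath_n)-15|T|\}.$$

Lemma 3, the Cauchy–Schwarz inequality and the count of pruned trees give

$$\mathbb Ee^{\Xi/6}\le\sum_{k\ge1}4^{k-1}3^{2k/3}e^{-5k/2}\le\frac14\sum_{k\ge1}0.7^k<1.$$

Thus $\mathbb E\,\Xi_+\le6$.

Fix $S\ll T^{full}$ and put $\hat a=\bar\imath_n-P_n\log r_S$. We have $\mathbb E\hat a=a(S)$ and $\mathbb Ee^{-n\hat a}\le1$, so $\mathbb E\hat a_+\le a(S)+1/n$. For every $T$, the log-sum inequality gives

$$J_0(T\vee S)\ge J_0(S)\ge P_n\log r_S.$$

Applying (13) to the common refinement,

$$\hat I_n(T)\le\hat I_n(T\vee S)\le\bar\imath_n+\hat a+\frac{15|T|+15|S|+\Xi}n.$$

The term in $|T|$ is cancelled by the penalty. Therefore

$$\mathbb E(I_n^{pr}-\bar\imath_n)_+\le a(S)+\frac{15|S|+7}n. \tag{14}$$

In the other direction, $u\log(u/v)\ge u-v$ gives $\hat I_n(S)\ge P_n\log r_S+1-Q_nr_S$. Separating the diagonal terms of $Q_n$,

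$$\mathbb E\,Q_nr_S=1-\frac1n+\frac1n\sum_{A\in S}\frac{P(A)^2}{Q(A)}\le1+\frac{|S|}n.$$

Hence

$$\mathbb E(\bar\imath_n-I_n^{pr})\le a(S)+\frac{16|S|}n. \tag{15}$$

Since $|y|=2y_+-y$, inequalities (14) and (15) bound $\mathbb E|I_n^{pr}-\bar\imath_n|$ by $3a(S)+(46|S|+14)/n$. This proves (i).

*Proof of (ii):* Put $R=\min_T\{a(T)+|T|/n\}$ and $a_0=a(T^{full})=\min_Ta(T)$. The minimum in (12) equals $\min\{R,\ a_0+\sqrt N/n\}$. By (i), Lemma 4 and Markov's inequality, with probability at least $1-\delta$,

$$|I_n^{pr}-\bar\imath_n|\le120R/\delta\quad\text{and}\quad|I_n^{bc}-\bar\imath_n|\le w+2C_3a_0/\delta.$$

Let $y$ be the projection of $\bar\imath_n$ on the interval in (4). Then $|y-\bar\imath_n|\le2C_3a_0/\delta$. Projection is 1-Lipschitz and the interval has length $2w$, so $|I_n^*-y|\le\min\{120R/\delta,\,2w\}$. Adding these bounds and using $a_0\le R$ gives (12). □

## VI. Optimality of the Complexity Term

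No estimator can improve the order of the complexity term, even if it is allowed arbitrary constants in front of the other two terms. The statement covers estimators that reuse the growing sample as well as those that take a new one.

**THEOREM 4:** Fix $p,q\ge1$ and $K\ge1$. There are $c,k_0>0$, depending only on $d$ and $K$, with the following property. Let $T^{full}$ be the median tree grown on the first $n$ of $2n$ observations, with $k_n\ge C_1(d\log n+\log10)$, and let $\min\{k,\sqrt N\}\ge k_0$. For every estimator $\hat\vartheta$ based on the $2n$ observations, there is a law $P$ on $[0,1]^d$, with uniform $P_X,P_Y$ and $1/2\le r\le3/2$, such that with probability at least $1/3$,

$$|\hat\vartheta-I|\ge K\min_{T\ll T^{full},\,|T|\le k}a(T)+K\sqrt{\frac Vn}+c\,\frac{\min\{k,\sqrt N\}}n. \tag{16}$$

### A. Proof of Theorem 4

We use Ingster's second-moment method, as in [7]. Its use with random paths in a tree appears in [12]. Here the dependence is placed on a random Cantor-type set. This set branches fast enough to be resolved by a tree of proportional size, and slowly enough that two independent copies overlap little. We need one geometric fact.

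**LEMMA 5:** Suppose that $P$ has a density on $[0,1]^d$ that is Hölder continuous and bounded away from zero, and let $k_n\ge C_1\ell$. There is $\Gamma$, depending only on $d$ and the density, such that on $\mathcal E$ the following holds. Every cell of depth $t$ in the median tree, intersected with $[0,1]^d$, has all its sides in $[\Gamma^{-1}2^{-t/d},\Gamma2^{-t/d}]$. (See Appendix IV.)

Let $P_0$ be the uniform law, and let $\mathcal R$ be the event that the cells satisfy these side bounds with the constant $\Gamma$ of $P_0$. Then $P_0^{2n}(\mathcal R)\ge0.9$.

*Step 1: The alternatives.* Put $\Lambda=4^d$. The cubes of level $j$ are the $\Lambda^j$ cubes of the regular grid of side $4^{-j}$. For an integer $L\ge1$, let $j_0$ be the largest integer with $\Lambda^{j_0}\le(\Lambda/4)^L$, and let $j_1=j_0+L$.

Retain all cubes of level $j_0$. In each retained cube, independently retain two of its $\Lambda$ subcubes, chosen uniformly, and continue to level $j_1$. This selects $\mu=\Lambda^{j_0}2^L$ of the $M=\Lambda^{j_1}$ cubes of that level, where

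$$M<\Lambda\mu^2,\qquad\Lambda^{-1}(\Lambda/2)^L<\mu\le(\Lambda/2)^L.$$

Let $c_1>0$ be a small constant, fixed below. For $k_0$ large, we can choose $L$ so that

$$\Lambda^{-2}c_1\min\{k,\sqrt N\}\le\mu\le c_1\min\{k,\sqrt N\}. \tag{17}$$

In particular $M\le\Lambda c_1^2N\le n$.

For each selected cube $B$, bisect $B$ in the first coordinate of $x$ and in the first coordinate of $y$. Let $g_B=\pm1$ on the four pieces in a checkerboard pattern, and $g_B=0$ outside $B$. With independent uniform signs $\sigma_B$, consider the density

$$r=1+h\sum_B\sigma_Bg_B,\qquad h^2=\frac M{20n}\le\frac1{20}.$$

Its $X$- and $Y$-marginals are uniform. All these laws have the same MI, denoted $I_1$, and

$$I_1=\frac\mu{2M}\big[(1+h)\log(1+h)+(1-h)\log(1-h)\big]\ge\frac{\mu h^2}{2M}=\frac\mu{40n},\qquad V\le\frac{4\mu h^2}M=\frac\mu{5n}. \tag{18}$$

*Step 2: Indistinguishability.* Let $\bar P$ be the mixture of the laws of $2n$ observations under these alternatives. Let $W$ be the number of cubes common to two independent selections, and put $u_0=\cosh(1/10)-1<0.006$. Then

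$$1+\chi^2(\bar P\|P_0^{2n})=\mathbb E\Big(1+\frac{h^2}M\sum_{B\text{ common}}\sigma_B\sigma'_B\Big)^{2n}\le\mathbb E(1+u_0)^W.$$

The variable $W$ is generation $L$ of a branching process with $\Lambda^{j_0}$ ancestors. Its offspring variable $\omega$ takes values in $\{0,1,2\}$ and has mean $\lambda=4/\Lambda\le1/4$.

Define $u_i$ recursively by $1+u_{i+1}=\mathbb E(1+u_i)^\omega$. Then $u_{i+1}\le\lambda u_i(1+u_i/2)\le u_i/2$, and hence $u_L\le\lambda^Lu_0e^{u_0}\le2\lambda^Lu_0$. Since $\Lambda^{j_0}\lambda^L\le1$,

$$\mathbb E(1+u_0)^W=(1+u_L)^{\Lambda^{j_0}}\le e^{2u_0}<1.02.$$

Consequently $|\bar P(E)-P_0^{2n}(E)|\le\frac12\sqrt{0.02}<0.1$ for every event $E$.

*Step 3: A small tree resolves every alternative.* Fix an alternative and a sample in $\mathcal R$. Let $t^*=d(2j_1+v)$, where the integer $v\ge1$ is fixed below. If $c_1$ is small in terms of $d$ and $v$, then $2^{t^*}=2^{dv}M\le N$. Every node of depth less than $t^*$ then holds at least $\lfloor2n/N\rfloor\ge2k_n$ points, and so is internal in $T^{full}$.

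Define $T$ by splitting exactly those nodes of depth less than $t^*$ whose cells meet a selected cube.

To bound its size, let $\mu_j$ be the number of level-$j$ cubes that contain a selected cube. Since $\mu_{j+1}\ge2\mu_j$, we have $\sum_{j\le j_1}\mu_j\le2\mu$. For $t<t^*$, put $j=\min\{\lfloor t/(2d)\rfloor,j_1\}$. Cells of depth $t$ are disjoint and have sides comparable to $4^{-j}$, with constants depending on $d$ and $v$. Comparing volumes, at most $C_{d,v}\mu_j$ of them are split. Each $j$ arises from at most $d(2+v)$ depths, so, after enlarging the constant,

$$|T|\le C_{d,v}\,\mu.$$

To bound its error, note that $r_T\ge1/2$ is the average of $r$ over each leaf. Thus

$$a(T)\le\int\frac{(r-r_T)^2}{r_T}\le2\sum_A\int_A(r-1)^2,$$

where the sum is over the leaves on which $r$ is not constant. Such a leaf has depth $t^*$, so its sides are at most $\Gamma2^{-v}4^{-j_1}$. Its intersection with a selected cube lies within that distance of a face of the cube or of one of the two bisecting hyperplanes. Therefore

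$$a(T)\le2(2d+4)\Gamma2^{-v}\mu h^2/M\le C_d2^{-v}I_1.$$

Now fix the constants in order. Choose $v$ so that $Ka(T)\le I_1/8$. Choose $c_1$ so that $2^{t^*}\le N$ and $|T|\le k$. Finally choose $k_0$ so large that (17) is possible and, by (18), $K\sqrt{V/n}\le I_1/8$.

*Step 4: Conclusion.* By (17) and (18), $I_1/4\ge c\min\{k,\sqrt N\}/n$ for some $c=c(d,K)>0$.

If $P_0^{2n}(\hat\vartheta\ge I_1/2)\ge1/3$, then (16) holds for $P_0$, under which $I$, $V$ and all approximation errors vanish.

Otherwise, the event $\mathcal R\cap\{\hat\vartheta<I_1/2\}$ has $\bar P$-probability at least $2/3-0.1-0.1>1/3$. The same is then true under some alternative. On this event the error exceeds $I_1/2\ge Ka(T)+K\sqrt{V/n}+I_1/4$, which proves (16). □

## VII. Case Study: Smooth Densities

Let $P$ be as in Lemma 5, with Hölder exponent $s\in(0,1]$. Then $r$ is also $s$-Hölder and bounded away from zero. Since $a(T)\le\int(r-r_T)^2/r_T\,dQ$, Lemma 5 shows that on $\mathcal E$,

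$$a(T)=O(|T|^{-2s/d}) \tag{19}$$

for the full median tree and for its truncations at any depth.

Inserting (19) in (1) and optimizing over $b_n$ gives the rate $(\log n/n)^{2s/(4s+3d)}$. For scalar $X,Y$ with a Lipschitz density, this is about $n^{-1/5}$. Theorem 2, with $k_n=\lceil C_1\ell\rceil$, gives $(\log^3n/n)^{2s/(2s+d)}$ without knowledge of $s$, which is $n^{-1/2}$ up to logarithms in that case. The estimator (4) does better still.

**COROLLARY 2:** Grow the median tree on an independent sample of size $n$ with $k_n=\lceil C_1(d+1)\log n\rceil$, and fix $\delta$ in (4). Then

$$I_n^*-\bar\imath_n=O_P\big((\log n/n)^{2s/d}+(n\log n)^{-1/2}\big).$$

Let $I^{\times}$ be the average of the two estimates obtained by exchanging the roles of the samples. If $s>d/4$, then $\sqrt{2n}\,(I^\times-I)$ converges in law to $\mathcal N(0,V)$.

*Proof:* Apply Lemma 2 to the growing sample with confidence parameter $1/n$. On its event, (8) and (19) hold, with $N\asymp n/\log n$. Lemma 4 and $|I_n^*-I_n^{bc}|\le w$ give the first claim. If $s>d/4$, then $I^\times$ differs by $o_P(n^{-1/2})$ from the average of $\imath$ over all $2n$ observations, and the central limit theorem applies. □

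Splitting the sample therefore costs nothing to first order. The threshold $d/4$ is classical for integral functionals of a density [13], and efficient nearest-neighbor entropy estimators are known under smoothness assumptions [14]. We claim no new rate for Hölder classes. The corollary shows that the distribution-free tree bounds are sharp enough to reach this threshold.

## VIII. Concluding Comments

Theorems 3 and 4 identify $\min\{|T|,\sqrt N\}/n$ as the optimal complexity term for the median tree, in fixed dimension and at a fixed confidence level. Pruning with a linear penalty attains it when the best tree has at most $\sqrt N$ leaves, and bias correction of the full tree attains it otherwise.

Two questions are not settled here. The estimator of optimal order grows its tree on separate data, whereas the same-sample bound has an extra factor $d\log^3n$ and no $\sqrt N$ branch. Also, the constant in front of $a(T)$ is $1+\epsilon$ in Theorem 2 but larger in Theorem 3. We do not know whether a leading constant close to one is compatible with the optimal complexity term.

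## Appendix I: Proof of Lemma 1

Put $y=\imath-\log r_\pi$. Since $Pe^{-y}\le Qr_\pi=1$, we have $a(\pi)=Py\ge P(y-1+e^{-y})$. The first claim follows from the elementary inequality $y-1+e^{-y}\ge\rho(y)/e$.

By data processing and $Pm_j=1$,

$$a(\pi)\ge P(-\log m_j)=P(m_j-1-\log m_j).$$

The second claim follows from $u-\log(1+u)\ge(1-\log2)\rho(u)$ for $u>-1$. □

## Appendix II: Proof of Lemma 3

By symmetry take $j=1$. Condition on $X_1,\dots,X_n$; all expectations below are conditional. The $Y_i$ are then independent, with densities $r(X_i,\cdot)$ with respect to $P_Y$.

Let $\mu_A=\mathbb En_A$, so that $\sum_A\mu_A=n$, and let $g=\mu_A/(n_{A^1}P(A^2))$ on $A$. Cells with $\mu_A=0$ are almost surely empty and can be ignored. With $\kappa(u,v)=u\log(u/v)-u+v$, we have $n(J_1(\pi)-\bar\imath_n)=U+W$, where

$$U=\sum_A\kappa(n_A,\mu_A),\qquad W=\sum_i\log\frac{g(Z_i)}{r(Z_i)}.$$

By the arithmetic–geometric mean inequality,

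$$\mathbb Ee^W\le\prod_i\int g(X_i,y)\,dP_Y(y)\le\Big(\frac1n\sum_A\mu_A\Big)^n=1.$$

For $U$, independence and $1+x\le e^x$ give, for all real $t_A$,

$$\mathbb E\exp\sum_A\big[t_An_A-\mu_A(e^{t_A}-1)\big]\le1. \tag{20}$$

Suppose that $\kappa(n_A,\mu_A)>s_A>0$. The equation $\kappa(u,\mu_A)=s_A$ has at most two positive roots, and one of them, $u_A$, lies between $\mu_A$ and $n_A$. For $t_A=\log(u_A/\mu_A)$, the bracket in (20) is at least $s_A$.

Let $\mathcal A$ be any set of cells, and take $t_A=0$ outside it. Markov's inequality and a union bound over the choices of roots yield

$$\mathbb P\{\kappa(n_A,\mu_A)>s_A\text{ for all }A\in\mathcal A\}\le\prod_{A\in\mathcal A}2e^{-s_A}.$$

Write $e^{\kappa/2}=1+\frac12\int_0^\infty e^{s/2}\mathbf 1_{\kappa>s}\,ds$ and expand the product over the cells. This gives

$$\mathbb Ee^{U/2}\le\Big(1+\int_0^\infty e^{-s/2}ds\Big)^{|\pi|}=3^{|\pi|}.$$

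By Hölder's inequality, $\mathbb Ee^{(U+W)/3}\le(\mathbb Ee^{U/2})^{2/3}(\mathbb Ee^W)^{1/3}\le3^{2|\pi|/3}$. □

## Appendix III: Proof of Lemma 4

Write $\pi=T^{full}$ and $a=a(\pi)$. Let $\nu(B)$ count the points $Z_1,\dots,Z_{n-1}$ in $B$, and put

$$\eta(B)=H_{\nu(B)}-H_{n-1}-\log P(B).$$

*Step 1: Binomial estimates and the bias.* Let $u=P(B)\ge(\log n)/n$. From $H_\nu=\int_0^1(1-(1-x)^\nu)\,dx/x$ we get

$$0\le\mathbb E\eta(B)=\int_u^1\frac{(1-x)^{n-1}}x\,dx\le\frac{(1-u)^n}{nu}\le\frac1n.$$

If $\nu'$ is binomial with parameters $(n-2,u)$, the Efron–Stein inequality gives

$$\mathrm{Var}\,\eta(B)\le(n-1)u\,\mathbb E\frac1{(\nu'+1)^2}\le(n-1)u\,\mathbb E\frac2{(\nu'+1)(\nu'+2)}\le\frac2{nu}.$$

Thus

$$\mathbb E\eta(B)^2\le\frac3{nu},\qquad\mathbb P(\nu(B)=0)=(1-u)^{n-1}\le\frac1{nu}. \tag{21}$$

By exchangeability,

$$\mathbb EI_n^{bc}=I(\pi)+\sum_AP(A)\,\mathbb E[\eta(A)-\eta(A^1)-\eta(A^2)],$$

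and therefore

$$|\mathbb EI_n^{bc}-I|\le a+2/n. \tag{22}$$

*Step 2: The effect of one observation.* Let $F=n(I_n^{bc}-\bar\imath_n)$, and let $F'$ be the corresponding quantity for the sample $Z_1,\dots,Z_{n-1}$ of size $n-1$. Put

$$\hat\theta_{B,j}=\frac{\nu(B)}{\nu(B^j)},\qquad\hat m_j=\sum_{B\in\pi}\hat\theta_{B,j}\mathbf 1_{B^j}.$$

Let $A$ be the cell of $Z_n$. The new point contributes $H_{\nu(A)}-H_{\nu(A^1)}-H_{\nu(A^2)}+H_{n-1}-\imath(Z_n)$ to $F$. The contributions of the old points change in total by $\mathbf 1_{\nu(A)>0}-\hat m_1(Z_n)-\hat m_2(Z_n)+1$. Hence

$$\begin{aligned}F-F'={}&(\log r_\pi-\imath)(Z_n)+\sum_{j=1}^2(1-m_j)(Z_n)\\&+\eta(A)-\eta(A^1)-\eta(A^2)-\mathbf 1_{\nu(A)=0}\\&+\sum_{j=1}^2(m_j-\hat m_j)(Z_n).\end{aligned} \tag{23}$$

We claim that $F-F'=G+G'$ with

$$\mathbb EG^2\le C(a+N/n),\qquad\mathbb E|G'|\le Ca. \tag{24}$$

Assign each of the three terms on the first line of (23) to $G$ when its absolute value is at most one, and to $G'$ otherwise. Lemma 1 gives the required bounds.

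Assign the second line to $G$. Since $Z_n$ is independent of the counts, (21) bounds its second moment by $\sum_AP(A)\cdot C/(nP(A))=CN/n$.

For the third line, note that given $\nu(B^j)$, the count $\nu(B)$ is binomial with success probability $\theta_{B,j}$. Including the case $\nu(B^j)=0$, we obtain $\mathbb E\hat\theta_{B,j}\le\theta_{B,j}$ and

$$\mathbb E(\hat\theta_{B,j}-\theta_{B,j})^2\le\mathbb E\frac{2\theta_{B,j}}{\nu(B^j)+1}\le\frac{2\theta_{B,j}}{nP(B^j)}.$$

The Cauchy–Schwarz inequality gives

$$(\hat m_j-m_j)^2\le m_j\sum_B\mathbf 1_{B^j}\frac{(\hat\theta_{B,j}-\theta_{B,j})^2}{\theta_{B,j}}.$$

So the part of $(m_j-\hat m_j)(Z_n)$ on $\{m_j(Z_n)\le2\}$ has second moment at most $4N/n$, and we assign it to $G$. The remaining part has first absolute moment at most $2P(m_j\mathbf 1_{m_j>2})\le16a$, by Lemma 1, and we assign it to $G'$. This proves (24).

*Step 3: Summation.* By symmetry, for each $i$ we can write $F=F'_i+G_i+G'_i$, where $F'_i$ does not depend on $Z_i$ and $G_i,G_i'$ satisfy (24). Let $\mathbb E_i$ denote expectation given $Z_1,\dots,Z_i$. Since $(\mathbb E_i-\mathbb E_{i-1})F'_i=0$,

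$$F-\mathbb EF=\sum_i(\mathbb E_i-\mathbb E_{i-1})G_i+\sum_i(\mathbb E_i-\mathbb E_{i-1})G'_i.$$

The terms of the first sum are orthogonal. Hence

$$\mathbb E|F-\mathbb EF|\le\sqrt{n\,\mathbb EG^2}+2n\,\mathbb E|G'|\le C\big(\sqrt{na+N}+na\big)\le C\big(\sqrt N+na\big).$$

Dividing by $n$ and adding (22) proves the lemma. □

## Appendix IV: Proof of Lemma 5

Intersect all cells with the unit cube, and let $s$ be the Hölder exponent. Implied constants depend only on $d$ and the density. Follow a path $U_0\supset U_1\supset\cdots$ from the root, and let $\nu_t$ be the number of sample points in $U_t$. By (8) and the median rule, each child $U'$ of $U_t$ satisfies

$$\frac{P(U')}{P(U_t)}=\frac12\exp\big\{O(\sqrt{\ell/\nu_t})\big\}.$$

The density is bounded above and below, so both children keep at least a fixed fraction of the side being cut. Since the coordinates are cut cyclically, $\mathrm{diam}(U_t)=O(\gamma^t)$ for some $\gamma<1$.

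The density therefore varies over $U_t$ by a factor $\exp\{O(\gamma^{st})\}$. It follows that the cut at depth $t$ multiplies the side being cut by

$$\frac12\exp\big\{O(\gamma^{st}+\sqrt{\ell/\nu_t})\big\}.$$

Along the path, $\nu_{t+1}\le\frac23\nu_t$ and $\nu_t\ge\ell$, so the error terms have a bounded sum. By depth $t$, each coordinate has been cut $\lfloor t/d\rfloor$ or $\lceil t/d\rceil$ times, and the claim follows. □
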